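# Pairs trading with endogenous opportunity cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capital committed to one pair trade cannot be used for another. We study an investor who follows $N$ independent, identically distributed Ornstein–Uhlenbeck spreads and may hold at most $\lfloor\theta N\rfloor$ of them, where $0<\theta<\frac12$. A position is one unit long in a spread, each round trip has a fixed positive cost, and there is no stop-loss. To first order, the competition for capital acts as a constant opportunity cost, and this gives an upper bound on the long-run profit rate. We prove that the optimal profit rate falls short of this bound by $\kappa\log N+O((\log N)^{9/10})$, with $\kappa$ explicit, and we construct a strategy with moving barriers that attains this expansion. Any fixed liquidation barrier asymptotically loses more than twice as much. Whittle's index rule also loses more, by at least a fixed factor greater than one.

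*Keywords:* Optimal switching; pairs trading; opportunity cost; restless bandit; Whittle index

*2020 Mathematics Subject Classification:* Primary 91G80; 60G40. Secondary 93E20; 60K35

## 1. Introduction

A pairs trader buys a spread when it is low and sells it after it has recovered. Typically many spreads are followed at once, and there is capital for only some of them. A position is then often closed because the capital is needed elsewhere.

Most of the mathematical literature treats a single spread. Optimal liquidation of an Ornstein–Uhlenbeck spread is solved in [6], and entry decisions and transaction costs are studied in [4] and [11]. Lindberg [12] accounts for the other available trades by charging an open position at a constant rate $c$. He notes that the best alternative varies over time, and takes the constant rate as a model for it. Many assets with linear costs, coupled through a quadratic risk penalty, are treated by a formal mean-field approximation in [7].

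The present paper puts the alternatives into the model, and determines both the right constant and the size of the effect that it misses. There are $N$ independent spreads with dynamics
$$dX(t)=-\mu X(t)\,dt+\sigma\,dB(t).$$
A round trip costs $k>0$, and at most $K=\lfloor\theta N\rfloor$ unit long positions may be open, where $0<\theta<\frac12$. Unlike [6] and [12], we impose no stop-loss.

A single pair charged at rate $c$ is optimally opened at a level $a$ and closed at a level $b$, and it earns a net rate $\gamma$. Choose $c$ so that it is open a fraction $\theta$ of the time. Our main result is that the optimal long-run profit rate is
$$R_N=N\gamma+cK-\kappa\log N+O\big((\log N)^{9/10}\big),\qquad \kappa=\frac1\pi\,\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b},\tag{1}$$
where $\lambda_a=-\mu a-c$ and $\lambda_b=\mu b+c$.

The logarithm has a simple origin. Over a short time $t$, the demand for capital fluctuates by about $\sqrt{Nt}$. Moving the barriers by $\delta$ frees about $N\delta\sqrt t$ positions and, by smooth fit, costs about $N\delta^2$ per unit time. So every dyadic time scale between $1/N$ and $1$ requires a move of order $N^{-1/2}$, and all these scales cost the same.

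The problem is a restless bandit with switching costs, and $N\gamma+cK$ is the Lagrangian bound of Whittle [15]. For arms with finitely many states, asymptotic optimality of his index rule goes back to [14], under an attractor condition. In that setting the total gap to the bound is $O(\sqrt N)$ under mild conditions [9]. Under non-degeneracy and stability conditions it is exponentially small [8], and it stays bounded when there are several constraints [10]. These results do not cover diffusions with switching costs, and (1) shows that the gap is then of a different order. Switching costs are known to destroy exact optimality of index rules [2]. We show that in our model Whittle's rule already misses the leading term of the gap. Logarithmic losses also occur in overloaded loss networks [16] and in the multisecretary problem [5].

Two ideas in the proof come from other fields. Our strategy makes open and closed pairs behave like two annihilating species. The linear equation for the difference of such species is classical, and it is used in [3] to predict a logarithmic variance for the reaction front. Obtaining a sharp logarithmic constant by linearization and duality is in the spirit of the work [1] on random matching.

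The switching problem is formulated in Section 2. In Section 3 we prove (1), and then compare the optimum with fixed barriers and with Whittle's rule.

## 2. The optimal switching problem

Let $X^1,\dots,X^N$ be independent stationary processes, observed for all $t\in\mathbb R$, with
$$dX^i_t=-\mu X^i_t\,dt+\sigma\,dB^i_t,\qquad \mu,\sigma>0.$$
Fix $k>0$ and $\theta\in(0,\frac12)$, and put $K=\lfloor\theta N\rfloor$. An unconstrained investor holds half of the pairs on average (Lemma 1), so this is the range in which capital is scarce.

A *strategy* is an adapted right-continuous process $I$ in $\{0,1\}^N$, with a finite expected number of jumps on bounded intervals, such that
$$S_t:=\sum_i I^i_t\le K\quad\text{for all }t\ge0 .$$
Pair $i$ is *open* if $I^i=1$ and *closed* otherwise. An upward jump of $I^i$ is an *entry*, a downward jump is an *exit*, and both are *trades*. We define
$$\Pi_T(I)=\frac1T\,\mathbb E\Big[\sum_i\int_0^T I^i_t\,dX^i_t-k\,\#\{\text{entries in }(0,T]\}\Big],$$
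$$R(I)=\limsup_{T\to\infty}\Pi_T(I),\qquad R_N=\sup_I R(I).$$
Dividing $X$ and $k$ by $\sigma$ divides every term of (1) by $\sigma$. We therefore take $\sigma=1$.

Throughout, $N$ is large and $L=\log N$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\mu,k,\theta$. A quantity is *negligible* if it is $O(N^{-n})$ for every $n$, and an event is negligible if its probability is. We write $|\cdot|_p$ for the norm of $L^p(\mathbb P)$, $\|\cdot\|_p$ for Lebesgue norms, and TV for total variation on $\mathbb R$. We often use Bernstein's inequality in the form
$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|_p\lesssim\Big(p\sum_i\operatorname{Var}\xi_i\Big)^{1/2}+p\max_i|\xi_i|_\infty\qquad(p\ge2)\tag{2}$$
for independent $\xi_i$. We also use the Burkholder–Davis–Gundy (BDG) inequality for continuous martingales, whose constant in $L^p$ is $O(\sqrt p)$.

## 3. The solution

### 3.1. The opportunity cost

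Let $\mathcal L=\frac12\partial_x^2-\mu x\partial_x$. Let $m\propto e^{-\mu x^2}$ be the stationary density and $\Phi$ its distribution function. For one pair charged at rate $c\ge0$, consider the free-boundary problem
$$\mathcal LV=c\ \text{ on }(a,b),\qquad V(b)=b,\quad V(a)=a+k,\quad V'(a)=V'(b)=1.\tag{3}$$
This is the problem of [12], with an entry condition in place of the stop-loss. Put $H(x)=\int_{-\infty}^x(\mu y+c)m(y)\,dy$. Given $a<b$, define
$$\frac1{2J}=\int_a^b\frac{dy}{m(y)},\qquad q(x)=2J\int_x^b\frac{dy}{m(y)}\quad(a\le x\le b),\qquad \vartheta=\int_{\mathbb R} qm,$$
where $q=1$ to the left of $a$ and $q=0$ to the right of $b$.

**Lemma 1.** *For each $c\ge0$ there is a unique $\gamma>0$ with $2\int(H+\gamma)^-/m=k$. The function $H+\gamma$ has two zeros $a<-c/\mu<b$, and (3) is solved by $V(x)=x+D(x)$, where $D(x)=-2\int_x^b(H+\gamma)/m$. The quantities $\gamma,a,b$ are smooth in $c$, with*
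$$\gamma'=-\vartheta,\qquad \lambda_aa'=-\frac1{m(a)}\int_a^bqm,\qquad \lambda_bb'=-\frac1{m(b)}\int_a^b(1-q)m.\tag{4}$$
*As $c$ runs from $0$ to $\infty$, $\vartheta$ decreases strictly from $\frac12$ to $0$. If $c>0$, then $\lambda_a>\lambda_b$ and $\lambda_a|a'|>\lambda_b|b'|$.*

*Proof.* The function $H=c\Phi-m/2$ decreases from $0$ on $(-\infty,-c/\mu)$ and then increases to $c$. Also $H/m\to-\frac12$ at $-\infty$. Hence $\int(H+\gamma)^-/m$ decreases continuously and strictly from $\infty$ to $0$ as $\gamma$ runs from $0$ to $-\min H$. This gives $\gamma,a,b$, and (3) follows from $(mD')'=2(\mu x+c)m$.

Apply the implicit function theorem to the equations $H(a)=H(b)=-\gamma$ and $D(a)=k$. The last one gives $\gamma'=-2J\int_a^b\Phi/m=-\vartheta$, and the first two give the rest of (4). So $a$ and $b$ decrease strictly, and therefore so does $\vartheta$. We have $\vartheta(0)=\frac12$ by symmetry, and $\vartheta\to0$ because $\gamma'=-\vartheta$ and $\gamma>0$.

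Let $c>0$, $x_0=(a+b)/2$ and $l=(b-a)/2$. Since $H(a)=H(b)$, the mean of $m$ restricted to $[a,b]$ is $-c/\mu<0$. This forces $x_0<0$, and then that mean exceeds $x_0$. Thus $\lambda_a-\lambda_b=-2(\mu x_0+c)>0$. Finally, write the last two expressions in (4) as double integrals, and reflect the second about $x_0$. With $s$ the distance between the two variables, we obtain
$$\lambda_a|a'|-\lambda_b|b'|=\frac{4Je^{\mu l^2}}{m(x_0)}\int_0^{2l}\frac{\sinh(\mu s(2l-s))}{\mu s}\,\sinh\big(2\mu|x_0|(l-s)\big)\,ds .$$
Pairing $s$ with $2l-s$ shows that this is positive. ∎

From now on, $c>0$ is the solution of $\vartheta(c)=\theta$.

Let $I^{(s)}$ be the stationary rule that opens each pair at $a+s$ and closes it at $b+s$, ignoring the constraint. Write $\bar I=I^{(0)}$, and call $\bar S=\sum_i\bar I^i$ the *demand for capital*. By time reversal, $\mathbb P(\bar I^i_t=1\mid X^i_t=x)=q(x)$. For $I^{(s)}$ the same holds with shifted barriers. For small $s$, the derivative of this probability in $s$ is bounded above and below by positive constants between the barriers. Moreover,
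$$(qm)(b-y)=2Jy+O(y^2),\qquad((1-q)m)(a+y)=2Jy+O(y^2)\qquad(y\ge0).\tag{5}$$
The trades of $\bar I^i$ form a stationary alternating renewal process. Its mean cycle length is $1/J$, by the standard formula for mean hitting times.

For a strategy $I$, define the *loss* $\Lambda_T=N\gamma+cK-\Pi_T(I)$. We write
$$[\![Z]\!]=\frac1T\,\mathbb E\int_0^TZ_t\,dt,\qquad \Big[\!\!\Big[\sum_jz_j\Big]\!\!\Big]=\frac1T\,\mathbb E\sum_{0<t_j\le T}z_j,$$
where trade $j$ takes place at time $t_j$ and level $x_j$. For an entry put $\delta_j=a-x_j$ and $\lambda_j=\lambda_a$. For an exit put $\delta_j=b-x_j$ and $\lambda_j=\lambda_b$. A pair is *misplaced* if it is open with $X^i\ge b$ or closed with $X^i\le a$. Let $M_t$ be the number of misplaced pairs.

**Lemma 2.** *For every strategy and every $T\ge N$,*
$$\Lambda_T=c[\![K-S]\!]+\Big[\!\!\Big[\sum_{i\ \mathrm{misplaced}}\chi(X^i)\Big]\!\!\Big]+\Big[\!\!\Big[\sum_je_j\Big]\!\!\Big]+O(1),\tag{6}$$
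*where $0\le\chi(x)\lesssim\operatorname{dist}(x,[a,b])$, $e_j\asymp\delta_j^2\wedge1$, and $e_j=\lambda_j\delta_j^2+O(|\delta_j|^3)$. Moreover, $[\![M]\!]\lesssim|\Lambda_T|+1$.*

*Proof.* Let $f(y)=\int_0^y2se^{-As}ds$, with $A$ a large constant. Extend $D$ by
$$D(b+y)=\lambda_bf(y),\qquad D(a-y)=k-\lambda_af(y)\qquad(y>0).$$
The extension is bounded and $C^2$. For $x=b+y$,
$$\mathcal LD(x)=\lambda_b(1-Ay-2\mu xy)e^{-Ay}\le\lambda_b,$$
and similarly $\mathcal LD\ge-\lambda_a$ to the left of $a$. Hence $\mu x+c-\mathcal LD$ is nonpositive to the left of $a$, zero on $[a,b]$, and nonnegative to the right of $b$. Let $\chi$ be its absolute value. Since $D'(a)=0$, we have $\int_{-\infty}^a\chi m=-H(a)=\gamma$.

Itô's formula for $\sum_iI^iD(X^i)$ now gives (6), with $e_j=k-D(x_j)$ for an entry and $e_j=D(x_j)$ for an exit. The estimates for $e_j$ hold because $D$ decreases strictly on $[a,b]$, $D''(a)=-2\lambda_a$, $D''(b)=2\lambda_b$, and $\sup f$ is small.

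For the last claim, repeat the calculation with $D$ extended by constants. All terms remain nonnegative, and now $\chi\ge\lambda_b$ outside $[a,b]$. ∎

**Lemma 3.** *Let $\varphi$ have bounded variation and vanish outside an interval of length $\tau\le1$. Then $\bar S[\varphi]:=\int\varphi\,d\bar S$ has mean zero, and*
$$\mathbb E\bar S[\varphi]^2=2NJ\|\varphi\|_2^2(1+O(\tau)),\qquad |\bar S[\varphi]|_p\lesssim\sqrt{pN}\|\varphi\|_2+p\operatorname{TV}(\varphi).$$
*The number $\bar n$ of exits, or of entries, of $\bar I$ in the interval satisfies $|\bar n-NJ\tau|_p\lesssim\sqrt{pN\tau}+p$.*

*Proof.* The times between successive trades of one pair are independent. Each is at most $\tau$ with a probability that is $O(\tau)$ and bounded away from $1$. So the number of other trades within distance $\tau$ of a given trade has mean $O(\tau)$ and geometric tails.

The diagonal terms of $(\int\varphi\,d\bar I^i)^2$ have mean $2J\|\varphi\|_2^2$. Since $2|\varphi(s)\varphi(t)|\le\varphi(s)^2+\varphi(t)^2$, the other terms contribute $O(\tau)\|\varphi\|_2^2$. Integration by parts gives $|\int\varphi\,d\bar I^i|\le\operatorname{TV}(\varphi)$, so (2) applies. The last claim is Bernstein's inequality for summands whose $n$th moments are at most $n!\,C^n\tau$. ∎

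We compare a strategy with $\bar I$ through
$$\langle\Delta_t,f\rangle=\sum_i(I^i_t-\bar I^i_t)f(X^i_t),\qquad\langle|\Delta_t|,f\rangle=\sum_i|I^i_t-\bar I^i_t|f(X^i_t).$$
Suppose that $f(s,x)$ has bounded weak derivatives $f_s,f_x,f_{xx}$. By the generalized Itô formula, $\langle\Delta_s,f(s,\cdot)\rangle$ has drift $\langle\Delta_s,f_s+\mathcal Lf\rangle$ and a martingale part with variance rate $\langle|\Delta_s|,f_x^2\rangle$. It also jumps at the trades of $I$ and $\bar I$.

### 3.2. A lower bound for the loss

In this subsection we fix a strategy and a horizon $T\ge N$ with $\Lambda_T\le\lambda_aL$. Then $\Pi_T>0$, so the mean number of trades per unit time is $O(N)$. Lemma 2 and the Cauchy–Schwarz inequality give
$$[\![K-S]\!]+[\![M]\!]+\Big[\!\!\Big[\sum_j\delta_j^2\wedge1\Big]\!\!\Big]\lesssim L,\qquad\Big[\!\!\Big[\sum_j|\delta_j|\wedge1\Big]\!\!\Big]\lesssim\sqrt{NL}.\tag{7}$$
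Put
$$\eta=L^5/\sqrt N,\qquad\ell=L^7/\sqrt N,\qquad\ell'=L^{-3},\qquad y(x)=\min(x-a,\,b-x).$$
Call a trade *regular* if $|\delta_j|\le\eta$. Let $\hat\delta_j=\delta_j$ for regular trades and $\hat\delta_j=0$ otherwise. Quantities defined only for $t\ge1$ are set to zero for $t<1$.

**Lemma 4.** *For $r\ge\eta$,*
$$[\![\langle|\Delta|,\mathbf 1_{\{y\le r\}}\rangle]\!]\lesssim r\sqrt{NL}.\tag{8}$$
*For $t\ge1$, let $n_t$ be the number of regular exits in $(t-\eta^2,t]$, and let $Z_t=\eta^{-2}n_t-NJ$. Then $[\![|Z|]\!]\lesssim NL^{-4}$. The same holds for entries.*

*Proof.* Solve $\mathcal Lf=-\mathbf 1_{\{y\le r\}}$ on $(a,b)$ with $f(a)=f(b)=0$. Then $|f'|\lesssim r$. Extend $f$ to a compactly supported $C^1$ function with $|f'|+|f''|\lesssim r$ outside $[a,b]$, and apply Itô's formula to $\langle|\Delta|,f\rangle$. Trades of $\bar I$ cause no jump, trade $j$ causes a jump $O(r(|\delta_j|\wedge1))$, and pairs outside $(a,b)$ contribute a drift $O(rM)$. So (8) follows from (7).

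Next take a smooth cutoff $f$ at scale $\eta$, equal to $1$ within $\eta$ of $b$ and to $0$ beyond $2\eta$. Apply Itô's formula to $\langle\Delta,f\rangle$ on $(t-\eta^2,t]$. Regular exits contribute $-n_t$, and exits of $\bar I$ contribute $\bar n$.

We bound the other terms in absolute mean, averaged over $t$. By (8), the endpoint terms, the drift and the variance of the martingale are $O(\eta\sqrt{NL})=O(L^6)$. By (7), irregular trades contribute $O(L)$. Since $N\eta^2=L^{10}$, Lemma 3 completes the proof. ∎

The next lemma shows that the demand for capital dictates how far the trades are displaced, whatever the strategy. Let $\Gamma(\tau,y)=(2\pi\tau)^{-1/2}e^{-y^2/2\tau}$. Let $\omega$ be a smooth nonincreasing cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $\tau>0$ and $y\ge0$, put
$$F(\tau,y)=\omega(\tau)\,\omega\Big(\frac{4y}{b-a}\Big)\big(\Gamma(\tau,y+\ell)-\Gamma(\tau,y+\ell')\big).$$
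Extend $F$ by $F(\tau,-y)=2F(\tau,0)-F(\tau,y)$, and by zero for $\tau\le0$. Then
$$Q(\tau):=-F_y(\tau,0)=\omega(\tau)\big(Q_\ell(\tau)-Q_{\ell'}(\tau)\big),$$
where $Q_\ell(\tau)=\ell\tau^{-1}\Gamma(\tau,\ell)$ is a probability density. Define
$$g_t=\frac1{NJ}\int F(t-s,0)\,d\bar S_s .$$

**Lemma 5.** *For $t\ge1$, let $E_t=\sum_jQ(t-t_j)\hat\delta_j-NJg_t$. Then $[\![|E|]\!]\lesssim\sqrt N L^{-2}$.*

*Proof.* Put $r=\ell+\sqrt\tau$ and $\rho=r+y^+$. For $y\ge0$ and $n\le2$,
$$|\partial_y^nF|\lesssim \rho^{-1-n}\min(1,\ell'/\rho),\qquad F_\tau-\tfrac12F_{yy}=O(\ell').$$
For all $y$ we have $|F_y|\lesssim \rho^{-2}$ and $|F_\tau|+|F_{yy}|\lesssim \rho^{-3}$. By (8), the measure $[\![|\Delta|]\!]\otimes d\tau$ gives mass $O(s^3\sqrt{NL})$ to the set $\{\rho\le s\}$.

Apply Itô's formula to $\langle\Delta_s,F(t-s,y(\cdot))\rangle$ on $[t-1,t]$. Both endpoint terms vanish. We again estimate absolute means averaged over $t$, summing over dyadic values of $\rho$.

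- The drift from pairs in $(a,b)$ is $O(\sqrt{NL}\,\ell'\log(1/\ell'))$.
- The drift from misplaced pairs is $O([\![M]\!]\int_0^1r^{-3}d\tau)=O(L/\ell)$.
- The martingale is $O((\sqrt{NL}/\ell)^{1/2})$.

The trades of $\bar I$ contribute exactly $-NJg_t$. With $\tau=t-t_j$, trade $j$ contributes
$$\pm F(\tau,0)+Q(\tau)\hat\delta_j+O\big(r^{-2}\eta^{-1}(\delta_j^2\wedge1)\big),$$
where the sign is $+$ for an entry. For regular trades this is Taylor's formula, since $r\ge\eta$. For the others it follows from the bound on $F_y$. By (7), these errors add up to $O(L^2/\eta)$. The terms $\pm F(\tau,0)$ add up to
$$\int F(t-s,0)\,dS_s=\int F_\tau(t-s,0)(S_s-K)\,ds,$$
which is $O(L/\ell)$ by (7). Every error listed is $O(\sqrt NL^{-2})$. ∎

**Proposition 1.** *There is a process $v$ with $|v|\lesssim L^2/\sqrt N$ such that the numbers*
$$A_a=\Big[\!\!\Big[\sum_{\mathrm{entries}}\hat\delta_jv_{t_j}\Big]\!\!\Big],\qquad A_b=\Big[\!\!\Big[\sum_{\mathrm{exits}}\hat\delta_jv_{t_j}\Big]\!\!\Big]$$
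*satisfy*
$$A_a+A_b=\frac L\pi+O(\sqrt L),\qquad\Lambda_T\ge\frac\pi L\big(\lambda_aA_a^2+\lambda_bA_b^2\big)-O(L^{2/3}).\tag{9}$$
*Moreover, $[\![\sum_{\mathrm{regular\ exits}}v_{t_j}]\!]=O(\sqrt NL^{-2})$.*

*Proof.* The function $F(\cdot,0)$ differs from $\Gamma(\cdot,\ell)\mathbf 1_{[0,\ell'^2]}$ by $O(1)$ in $\|\cdot\|_2$. The squared norm of the latter function is $L/2\pi+O(\log L)$. By Lemma 3,
$$\sqrt{NJ}\,|g_t|_2=\sqrt{L/\pi}+O(1),\qquad|g_t|_L\lesssim L/\sqrt N .$$
Let $\hat g_t=g_t$ if $|g_t|\le L^2/\sqrt N$, and $\hat g_t=0$ otherwise. Then $|g_t-\hat g_t|_2$ is negligible. Set
$$v_s=\int_2^{T-1}Q(t-s)\hat g_t\,dt .$$
This process is not adapted, and it need not be. Multiplying $E_t$ by $\hat g_t$ and integrating over $[2,T-1]$ gives the first part of (9), by Lemma 5.

The part of $v_s$ coming from $Q_\ell$ has $|\cdot|_2$ norm at most $|g_t|_2$. By Lemma 3 and Young's inequality, the part coming from $Q_{\ell'}$ has norm
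$$O\big(N^{-1/2}\|Q_{\ell'}\|_2\|F(\cdot,0)\|_1\big)=O(N^{-1/2}\log L).$$
Hence $NJ\,\mathbb Ev_s^2\le L/\pi+O(L^{2/3})$. Also, $\mathbb Ev_s$ is negligible.

The process $v$ vanishes outside $[1,T-1]$. Since $\operatorname{TV}(Q)\lesssim\ell^{-2}$, it varies by $O(L^{-2}/\sqrt N)$ over a time $\eta^2$. Lemma 4 therefore gives
$$\Big[\!\!\Big[\sum_{\text{regular exits}}v_{t_j}^2\Big]\!\!\Big]=[\![\eta^{-2}n\,v^2]\!]+O(1)=NJ[\![v^2]\!]+O(1)\le\frac L\pi+O(L^{2/3}),$$
and likewise for entries. The same argument with $v$ in place of $v^2$ gives the last claim.

By Lemma 2, $\Lambda_T\ge[\![\sum_j\lambda_j\hat\delta_j^2]\!]-O(1)$. The Cauchy–Schwarz inequality, applied to $A_a$ and $A_b$ separately, now gives the second part of (9). ∎

### 3.3. A strategy with moving barriers

The quadratic form in (9) is smallest when the displacement is shared between the barriers in the proportions
$$\alpha_a=\frac{\lambda_b}{\lambda_a+\lambda_b},\qquad\alpha_b=\frac{\lambda_a}{\lambda_a+\lambda_b},\qquad\text{for which }\ \lambda_a\alpha_a^2+\lambda_b\alpha_b^2=\pi\kappa .$$
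We now construct a strategy that does this. Put
$$\varepsilon=\frac{L^{0.4}}{\sqrt N},\qquad w=\frac{L^{1.05}}{\sqrt N},\qquad W=\frac{L^{1.1}}{\sqrt N},\qquad h_0=\frac{L^7}N,\qquad h=\frac{L^{10}}N .$$
Let $\tau_0\sim L^{-16}$ and $T_0\sim N$ be multiples of $h$. A *window* is an interval $[t_0,t_0+h)$ with $t_0\in h\mathbb Z$. For $t$ in this window, define
$$u_t=\frac1{NJ}\int_{t_0-\tau_0}^{t_0}\frac{d\bar S_s}{\sqrt{2\pi(h+t_0-s)}}.\tag{10}$$
This is a smoothed derivative of order one half of the demand for capital. By Lemma 3,
$$NJ\,\mathbb Eu_t^2\le L/\pi+O(1),\qquad|u_t|_L\lesssim L/\sqrt N.\tag{11}$$
We measure each spread from a moving barrier, by setting
$$Y^i=X^i-(b-\alpha_bu)\ \text{ if $i$ is open},\qquad Y^i=X^i-(a-\alpha_au)\ \text{ if $i$ is closed}.$$
On $[0,T_0)$ the strategy $I^*$ is as follows.

1. Start with exactly $K$ open pairs, chosen so that $I^{(-w)}\le I^*\le I^{(w)}$. We refer to this configuration as time $0-$.
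2. Whenever the largest $Y$ of an open pair is at least the smallest $Y$ of a closed pair, close the former and open the latter. We call this a *swap*.
3. Let $\zeta$ be the first time at which step 1 is impossible, or $|u|>w$, or an open pair reaches $b+W$, or a closed pair reaches $a-W$. At time $\zeta$, close everything and wait until $T_0$.

The procedure is restarted at each multiple of $T_0$. By stationarity it suffices to study the first block. In this subsection $\Delta$ refers to $I^*$, and $2\le p\le L$.

Before $\zeta$ we have $S=K$, and every open $Y$ is at most every closed $Y$. A swap that closes a pair at $x_{\rm out}$ and opens one at $x_{\rm in}$ satisfies
$$|x_{\rm out}-x_{\rm in}-(b-a)|\le2w,\qquad|x_{\rm out}-b|<2W,\qquad|x_{\rm in}-a|<2W.\tag{12}$$
In particular, swaps cannot accumulate. It also follows that $I^{(-2W)}\le I^*\le I^{(2W)}$ before $\zeta$. So $|\Delta_t|$ is dominated by the pairs on which these two rules differ. Different pairs belong to this set independently, and its intensity is $O(NW)$ on $[a-2W,b+2W]$ and zero elsewhere. By (2), for $f\ge0$,
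$$\big|\langle|\Delta_t|,f\rangle\mathbf 1_{\{t<\zeta\}}\big|_p\lesssim NW\|f\|_1+p\|f\|_\infty,\tag{13}$$
with the norms taken over that interval.

Let $n$ be the number of swaps in a deterministic time interval of length $\tau\in[0,h]$ with right endpoint $t$. Then
$$\big|(n-NJ\tau)\mathbf 1_{\{t<\zeta\}}\big|_p\lesssim NW(W+\sqrt\tau).\tag{14}$$
To see this, put $r=W+\sqrt\tau$, and take a smooth cutoff $f$ equal to $1$ within $2r$ of $b$ and to $0$ beyond $4r$. The jumps of $\langle\Delta,f\rangle$ add up to $\bar n-n$. By (13), BDG and $NW^2\ge p$, the other terms in Itô's formula are $O(NWr)$. Lemma 3 gives (14).

By (12), a swap hardly changes $\langle\Delta,f\rangle$ if $f$ has period $b-a$. We therefore work on a circle of this length. Let $\nu$ be the periodic extension of $-\mu x$ from $[a,b)$, and let $\mathcal A=\frac12\partial_x^2+\nu\partial_x$.

A *bump of width* $r_0\in[W,\sqrt h]$ is a smooth probability density $\psi$ on the circle which is symmetric about a point within $W$ of $a$ and satisfies $\|\psi^{(n)}\|_1\lesssim r_0^{-n}$ for $n\le3$. For such a bump, put
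$$G(\tau)=e^{\tau\mathcal A}\psi,\qquad G^0(\tau)=e^{\tau\partial_x^2/2}\psi,\qquad r=r_0+\sqrt{\tau\wedge1}.$$

**Lemma 6.** *There are a constant $\beta>0$ and a number $\bar G=O(1)$ such that*
$$|G-\bar G|+r|G_x|+r^2(|G_{xx}|+|G_\tau|)+\|G_x\|_1\lesssim r^{-1}e^{-\beta\tau}.$$
*For $\tau\le1$ we have $|G-G^0|+r|G_x-G_x^0|\lesssim1$. Within $2W$ of $a$,*
$$|G_x|\lesssim\Theta(\tau):=(Wr^{-3}+r^{-1})e^{-\beta\tau},\qquad\text{and}\quad\int_0^\infty\Theta\lesssim1.$$

*Proof.* Let $P_s=e^{s\partial_x^2/2}$. For $s\le1$, the operator $\partial_xP_s$ has norm $O(s^{-1/2})$ on both $L^1$ and $L^\infty$. From $L^1$ to $L^\infty$, the norms of $P_s$ and $\partial_xP_s$ are $O(s^{-1/2})$ and $O(s^{-1})$. Duhamel's formula reads
$$G(\tau)=G^0(\tau)+\int_0^\tau P_{\tau-s}(\nu G_x(s))\,ds .$$
On a small fixed time interval, it gives $\|G_x\|_1\lesssim r^{-1}$ after the integral term is absorbed.

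For the supremum norms, use the $L^\infty$ bound on $G_x(s)$ throughout the integral if $\tau\le r_0^2$. If $\tau>r_0^2$, use the $L^1$ bound for $s<\tau/2$ and the $L^\infty$ bound for $s>\tau/2$. Absorbing again gives $|G_x|\lesssim r^{-2}$, and then the bounds on $G-G^0$.

The operator $\mathcal A$ is a first-order perturbation of $\frac12\partial_x^2$ with a bounded coefficient, so it is sectorial on $L^\infty$ [13, Section 2.4]. Thus $\|\mathcal Ae^{s\mathcal A}\|\lesssim1/s$ for $s\le1$. Hence
$$|G_\tau|\lesssim\min\big(\|\mathcal A\psi\|_\infty,\ \tau^{-1}\|G(\tau/2)\|_\infty\big)\lesssim r^{-3},$$
and the equation then bounds $G_{xx}$. For larger times, Doeblin's condition gives exponential convergence of $G$ to a constant. Smoothing over a fixed time transfers this rate to the derivatives.

Finally, $G^0_x$ vanishes at the centre of the bump, so $|G_x^0|\lesssim Wr^{-3}$ within $2W$ of $a$. ∎

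Apply Itô's formula to $\langle\Delta_s,G(t-s)-\bar G\rangle$. On $\{t<\zeta\}$ this gives
$$\langle\Delta_t,\psi\rangle=-\int_0^t\big(G(t-s,a)-\bar G\big)\,d\bar S_s+\Sigma_t+\mathcal E_t,\tag{15}$$
where
$$\Sigma_t=\sum_{\text{swaps at }s\le t}\big(G(t-s,x_{\rm in})-G(t-s,x_{\rm out})\big).$$
All norms of these terms are taken on $\{t<\zeta\}$. The remainder $\mathcal E_t$ has four parts.

- The term $\bar G(K-\bar S_t)$ has norm $O(\sqrt{pN})$.
- The term $\langle\Delta_{0-},G(t)-\bar G\rangle$ has norm $O(Nwe^{-\beta t})$, since step 1 gives (13) with $w$ in place of $W$.
- By (13), the quadratic variation of the martingale has norm $O(NW\int r^{-3}e^{-\beta\tau}d\tau)=O(N)$.
- The drift is nonzero only outside $[a,b)$, where $\mathcal L\ne\mathcal A$. Its norm is $O(NW^2\int r^{-2}e^{-\beta\tau}d\tau)=O(L^4)$.

By (12), a swap at time $t-\tau$ contributes $O(w\Theta(\tau))$ to $\Sigma_t$. We count the swaps by (14), on intervals of length $W^2$. Altogether,
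$$|\mathcal E_t|_p\lesssim\sqrt{pN}+Nwe^{-\beta t},\qquad|\Sigma_t|_p\lesssim Nw.\tag{16}$$

**Lemma 7.** *The event $\{\zeta\le T_0\}$ is negligible.*

*Proof.* The mean numbers of pairs held by $I^{(w)}$ and $I^{(-w)}$ lie on opposite sides of $K$, at distance of order $Nw$. By (2) and (11), step 1 is possible and $|u|\le w$ on $[0,T_0]$, outside a negligible event.

Take a bump $\psi$ of width $W$ supported in $(a+W/4,a+W/2)$. By Lemma 3, applied on unit time intervals, the integral in (15) has $|\cdot|_L$ norm $O(L\sqrt N)$. With (16) we get $|\langle\Delta_t,\psi\rangle\mathbf 1_{\{t<\zeta\}}|_L\lesssim Nw$.

Suppose that at a fixed time $t<\zeta$ some open pair is above $b+3W/4$. Then every pair below $a+W/2$ is open. Since $\bar I^i=0$ above $b$, we obtain
$$\langle\Delta_t,\psi\rangle\ge\sum_{i:\,a<X^i_t<b}(1-\bar I^i_t)\psi(X^i_t).$$
By (5) and (2), the right side is at least $NJW/4$ outside a negligible event. Since $w/W\to0$, Markov's inequality with exponent $L$ shows that the supposition has negligible probability. A closed pair below $a-3W/4$ is excluded in the same way, using the reflected bump.

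Take a union bound over a time grid of mesh $N^{-2}$. Outside a negligible event, no spread moves by $W/4$ within a grid step. This proves the lemma. ∎

In the next two lemmas, $O_*(x)$ denotes a random variable whose $|\cdot|_p$ norm, on the stated event, is at most $C_px$ for each fixed $p$.

**Lemma 8.** *Let $t_0\ge L^2$ be the start of a window. Let $\psi$ be the periodization of a symmetric mixture of Gaussian densities with common variance $r_0^2\in[h_0,h]$ and centres within $\varepsilon$ of $a$. On $\{t_0<\zeta\}$,*
$$\langle\Delta_{t_0},\psi\rangle=-NJu_{t_0}+O_*\big(\sqrt{N\log L}\big).$$

*Proof.* We use (15), in which $\mathcal E_{t_0}=O_*(\sqrt N)$.

Compare $G(\tau,a)-\bar G$ with the kernel in (10). On $[h,\tau_0]$ the difference is $O(h\tau^{-3/2}+1)$, by Lemma 6. Elsewhere both are $O(r^{-1}e^{-\beta\tau})$. So the difference has squared $\|\cdot\|_2$ norm $O(\log L)$ and variation $O(1/r_0)$, and it decays exponentially. By Lemma 3, the integral in (15) equals $NJu_{t_0}+O_*(\sqrt{N\log L})$.

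It remains to show that $\Sigma_{t_0}=O_*(\sqrt N)$. As in (16), swaps with lag $\tau\le2L^{-4}$ contribute $O_*(Nw(W/r_0+L^{-2}))$, which is small enough.

Divide the earlier times into intervals $\mathcal J$ of length $\tau_0$, each a union of windows. An incomplete interval at time $0$ makes a negligible contribution. For lags above $L^{-4}$, both $G_\tau$ and $G_{xx}$ are $O(L^6e^{-\beta\tau})$. By interpolation, $G_x$ is then Hölder continuous in time with exponent $\frac12$ and a constant of the same order. Hence, for times in $\mathcal J$ and points within $2W$ of $a$,
$$G_x=G_{\mathcal J}+O(L^{-2}e^{-\beta\tau}),$$
where $G_{\mathcal J}=O(\Theta(\tau))$ is deterministic. The error term contributes $O_*(NwL^{-2})$ in total.

At a swap in the interior of a window the two values of $Y$ are equal, so
$$x_{\rm in}-x_{\rm out}+b-a=(\alpha_b-\alpha_a)u .$$
Apply (14) to the first instant and to the interior of each window. This gives
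$$\sum_{\text{swaps in }\mathcal J}(x_{\rm in}-x_{\rm out}+b-a)=(\alpha_b-\alpha_a)NJ\int_{\mathcal J}u_s\,ds+O_*\big(\tau_0NwW/\sqrt h\big).$$
By (10), $NJ\int_{\mathcal J}u_s\,ds=\bar S[\varphi]$ for a function $\varphi=O(\sqrt{\tau_0})$ with support of length at most $2\tau_0$ and variation $O(\tau_0/\sqrt h)$. By Lemma 3, the displayed sum is therefore $O_*(\tau_0\sqrt N)$. Since $\sum_{\mathcal J}\tau_0|G_{\mathcal J}|\lesssim1$, the claim follows. ∎

We can now show that the swaps take place close to the moving barriers.

**Lemma 9.** *Let $t_0\ge L^2$ be the start of a window. The probability that $t_0+h<\zeta$ and some swap in $(t_0+h_0,t_0+h)$ has $|Y|>3\varepsilon$ is $O(L^{-10})$.*

*Proof.* Fix $t\in[t_0+h_0,t_0+h)$, work on $\{t<\zeta\}$, and write $u=u_{t_0}$. Rescale a fixed smooth even probability density so that it is supported in $(-\varepsilon/2,\varepsilon/2)$. Let $\phi_s$ be its convolution with $\Gamma(t-s,\cdot)$. For $z=\pm3\varepsilon/2$, put
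$$\Xi_s=\sum_{i\text{ open}}\phi_s(Y^i_s-z)-\sum_{i\text{ closed}}\phi_s(Y^i_s-z),\qquad t_0\le s\le t .$$
We claim that
$$\Xi_t=-2NJz+O_*\big(L^{0.35}\sqrt N\big).\tag{17}$$

We first consider $\Xi_{t_0}$. Write $\phi=\phi_{t_0}$ and $r_0=\sqrt{t-t_0}$. Taylor expansion in the shifts $\alpha_bu-z$ and $\alpha_au-z$, both of which are $O(w)$, gives
$$\begin{aligned}\Xi_{t_0}={}&\langle\Delta_{t_0},\phi(\cdot-a)+\phi(\cdot-b)\rangle+\sum_i\big(\bar I^i\phi(X^i-b)-(1-\bar I^i)\phi(X^i-a)\big)\\&+(\alpha_bu-z)\sum_{\text{open}}\phi'(X^i-b)-(\alpha_au-z)\sum_{\text{closed}}\phi'(X^i-a)+O_*(Nw^2/r_0).\end{aligned}$$
For the remainder we used $I^{(-2W)}\le I^*\le I^{(2W)}$. This dominates the open and the closed pairs by independent families with intensity $O(N(W+d))$ at distance $d$ from $b$ and $a$, respectively.

The first term is $-NJu+O_*(\sqrt{N\log L})$ by Lemma 8, since periodization changes it negligibly. By (5) and the symmetry of $\phi$, the second term has mean $O(Nr_0^2)$ and variance $O(N)$, so it is $O_*(\sqrt N)$ by (2).

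Next, $\int_{-\infty}^02|y|\phi'(y)\,dy=1$. By (5), (2) and (13), the two sums of derivatives are therefore $NJ$ and $-NJ$, up to $O_*(NW/r_0+Nr_0)$. The last line of the expansion is thus $NJ(u-2z)+O_*(\sqrt N)$. The terms in $u$ cancel, and
$$\Xi_{t_0}=-2NJz+O_*\big(\sqrt{N\log L}\big).$$

We now consider $\Xi_t-\Xi_{t_0}$. At a swap in $(t_0,t]$, the two terms removed from $\Xi$ cancel exactly. The two new terms are $O(e^{-1/\sqrt h})$, since their arguments are close to $\pm(b-a)$. So the jumps are negligible.

We have $NW\varepsilon=L^{1.5}$. Hence, for fixed $s$ and outside a negligible event, every interval of length $\varepsilon$ at distance $d$ from $0$ contains $O(N(W+d)\varepsilon)$ of the $Y^i_s$. With $r=\varepsilon+\sqrt{t-s}$, we also have $|\phi_s'(y-z)|\lesssim r^{-2}e^{-|y|/r}$. The quadratic variation of the martingale part of $\Xi$ is therefore
$$O_*\Big(N\int_{t_0}^t(W+r)r^{-3}ds\Big)=O_*\big(N(W/\varepsilon+\log L)\big)=O_*(NL^{0.7}).$$
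The drift is $O_*(N\int_{t_0}^t(W+r)r^{-1}ds)=O_*(Nh)$. This proves (17).

The main term in (17) has size $L^{0.4}\sqrt N$. Take $p$ to be a large constant. Outside an event of probability $O(L^{-21})$, $\Xi_t$ then has the sign of $-z$ for both choices of $z$. So some closed pair has $Y<2\varepsilon$, and some open pair has $Y>-2\varepsilon$. By the ordering of the $Y^i$, all open pairs have $Y<2\varepsilon$ and all closed pairs have $Y>-2\varepsilon$.

Take a union bound over a grid of mesh $1/(NL)$, which has $O(L^{11})$ points in the window. Outside a negligible event, no spread moves by $\varepsilon$ within a grid step. Since the two values of $Y$ agree at a swap, the lemma follows. ∎

### 3.4. The optimal profit

We recall that $c$ solves $\vartheta(c)=\theta$, that $\gamma,a,b$ are given by Lemma 1, and that $\lambda_a=-\mu a-c$ and $\lambda_b=\mu b+c$.

**Theorem 1.** *In the model of Section 2, with $k>0$ and $0<\theta<\frac12$,*
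$$R_N=N\gamma+cK-\frac{\lambda_a\lambda_b}{\pi(\lambda_a+\lambda_b)}\log N+O\big((\log N)^{9/10}\big)\qquad\text{as }N\to\infty .$$
*The profit rate $R(I^*)$ has the same expansion.*

*Proof.* Take any strategy and any $T\ge N$. If $\Lambda_T>\lambda_aL$, then $\Lambda_T>\kappa L$. Otherwise Proposition 1 applies. Since
$$\lambda_aA_a^2+\lambda_bA_b^2\ge\pi\kappa(A_a+A_b)^2,$$
it gives $\Lambda_T\ge\kappa L-O(L^{2/3})$.

For the reverse inequality we evaluate (6) for $I^*$, one block at a time. The number of swaps is bounded in terms of the crossings of the middle third of $(a,b)$. So the sums and integrals in (6) have second moments polynomial in $N$, and by Lemma 7 we may discard the event $\{\zeta\le T_0\}$.

On the remaining event $S=K$, and by (13) the misplaced pairs cost $O(NW^3)$ per unit time. The restart costs $O(N)$ per block. Each swap costs $O(W^2)$, so by (14) the windows that start before time $L^2$ cost $O(L^2NW^2)$ per block. All of this is $O(1)$ per unit time.

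Consider a later window. A swap in its interior with $|Y|\le3\varepsilon$ costs
$$\lambda_a(\alpha_au-Y)^2+\lambda_b(\alpha_bu-Y)^2+O(W^3)=\pi\kappa u^2+O(\varepsilon|u|+\varepsilon^2).$$
By (14), Lemma 9 and the Cauchy–Schwarz inequality, all other swaps in the window have expected cost $O(W^2(Nh_0+NhL^{-5}))=O(h)$. By (14), (11) and $|u|\le w$, the expected cost of the window divided by $h$ is therefore at most
$$\pi\kappa NJ\,\mathbb Eu^2+O\big(N\varepsilon\,\mathbb E|u|+N\varepsilon^2+1\big)\le\kappa L+O(L^{0.9}).$$
Thus $\limsup_T\Lambda_T\le\kappa L+O(L^{0.9})$ for $I^*$. ∎

We finish by comparing the optimum with three natural ways of using the single-pair solution. One of them is Whittle's rule. It gives a closed pair at $x$ the index $\sup\{\tilde c\ge0:x<a(\tilde c)\}$ and an open pair the index $\sup\{\tilde c\ge0:x<b(\tilde c)\}$, where $\sup\emptyset=0$. It holds the pairs of largest positive index, at most $K$ of them.

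**Theorem 2.** *Under the assumptions of Theorem 1, let $\Lambda(I)=N\gamma+cK-R(I)$.*

(i) *If $I\le\bar I$, so that $I$ only holds pairs which the constant-cost rule holds, then $\Lambda(I)\gtrsim\sqrt N$.*

(ii) *If all exits take place at one deterministic level, which may depend on $N$, then*
$$\Lambda(I)\ge\frac{\lambda_a}\pi\log N-O\big((\log N)^{2/3}\big),\qquad\text{and}\quad\frac{\lambda_a}\pi>2\kappa .$$

(iii) *If $I$ follows Whittle's rule, then*
$$\Lambda(I)\ge\kappa_{\rm W}\log N-O\big((\log N)^{2/3}\big),\qquad\text{where}\quad\kappa_{\rm W}=\frac{\lambda_aa'(c)^2+\lambda_bb'(c)^2}{\pi\,(a'(c)+b'(c))^2}>\kappa .$$

*Proof.* In case (i), (6) gives $\Lambda_T\ge c\,\mathbb E(K-\bar S_0)^+-O(1)$. The claim follows because $\bar S_0$ is binomial with parameters $N$ and $\theta$.

The constants in (ii) and (iii) are less than $\lambda_a$. We may therefore assume that $\Lambda_T\le\lambda_aL$ and use Proposition 1.

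In case (ii), all exits have the same displacement $\delta$. By Lemma 4 there are of order $N$ regular exits per unit time, so (7) gives $|\delta|\lesssim\sqrt{L/N}$. The last claim of Proposition 1 then yields $A_b=O(1)$, and (9) gives the bound. The inequality $\lambda_a/\pi>2\kappa$ is equivalent to $\lambda_a>\lambda_b$, which was proved in Lemma 1.

In case (iii), a trade after time $0$ is of one of two kinds. Either it occurs at index zero, and then it is irregular. Or it is one of two simultaneous trades, an entry $j$ at $a(\tilde c)$ and an exit $j'$ at $b(\tilde c)$, with a common index $\tilde c$.

If either of these two trades is regular, then $\tilde c-c=O(\eta)$, and $b'\delta_j-a'\delta_{j'}=O(\delta_j^2)$. If exactly one is regular, then the other has $\delta^2>\eta^2$. In every case,
$$|b'\hat\delta_j-a'\hat\delta_{j'}|\lesssim\eta^{-1}\big(\delta_j^2\wedge1+\delta_{j'}^2\wedge1\big).$$
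By (7) and the bound on $v$, we get $b'A_a-a'A_b=O(1)$. Substitution in (9) gives the bound in (iii). Finally,
$$\kappa_{\rm W}-\kappa=\frac{(\lambda_aa'-\lambda_bb')^2}{\pi(\lambda_a+\lambda_b)(a'+b')^2},$$
which is positive by Lemma 1. ∎

We do not know whether the bounds in Theorem 2 are attained, or whether the remainder in Theorem 1 is in fact bounded.
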